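\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\sfU}{\mathsf{U}}
\newcommand{\sfW}{\mathsf{W}}
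\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfY}{\mathsf{Y}}

\title{When Does Weak Submodularity Imply\\ Restricted Strong Convexity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elenberg, Khanna, Dimakis and Negahban showed that subset selection for an objective with strong concavity $m$ and coordinatewise smoothness $M$ has submodularity ratio at least $m/M$. We prove a converse and locate its limits. Every monotone, subadditive function on $p$ elements with submodularity ratio $\gamma$ is, within a factor $O(\log^2 p)$, the subset selection function of an objective with $M/m\le 1+1/\gamma$. Every monotone submodular function is such a function within a factor $1-\epsilon$, with $M/m=O(\epsilon^{-2}\log(p/\epsilon))$, and the order $\log p$ is optimal for every constant factor. Without subadditivity the converse fails: for each fixed $\gamma<1$, the worst-case condition number has exponent exactly $2$ in $p$. The representations come from smoothing the decision tree of the greedy algorithm. The lower bounds come from a limit that smoothness places on the Rademacher complexity of residuals.
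\end{abstract}

\section{Introduction}\label{sec:intro}
Fitting a sparse model involves a continuous problem and a discrete one. The continuous problem is to maximize an objective $l(\cdot)$, such as a log-likelihood, over the coefficients of a given set of features. The discrete problem is to choose that set. It depends on the objective only through the \emph{subset selection function}
\begin{equation}\label{eq:fl}
f_l(\sfS)=\max_{\supp(\bbeta)\subseteq\sfS} l(\bbeta)-l(\bzero),\qquad \sfS\subseteq[p].
\end{equation}
Each problem has its own standard assumption. For $l(\cdot)$ it is Restricted Strong Convexity (RSC) of the loss~\cite{NRWY}, together with smoothness. For set functions it is submodularity, or the relaxation of Das and Kempe~\cite{DK} that is measured by a submodularity ratio $\gamma\le1$.

Elenberg, Khanna, Dimakis and Negahban~\cite{EKDN} proved that the first assumption implies the second. If $l(\cdot)$ is $m$-strongly concave, and $M$-smooth along each coordinate, then $\gamma\ge m/M$. They also suggested that weak submodularity is the sharper of the two tools, since a problem can satisfy it and violate RSC. Regression on $p$ identical columns is an example. In that example, however, the failure of RSC belongs to the objective and not to the selection problem. A small ridge term leaves $f_l$ almost unchanged and makes $M/m$ constant (Appendix~\ref{sec:example}). Comparing the two assumptions therefore leads to the following question.
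\begin{quote}
Given a weakly submodular function $f$, is there a well-conditioned concave objective whose subset selection function is close to $f$?
\end{quote}
The question is nontrivial already for submodular functions. Entropies and matroid ranks come with no continuous objective, and submodular functions can be polynomially far from every class with short descriptions~\cite{BH}.

Our main result is that the answer is yes whenever $f$ is subadditive, and that the implication $\gamma\ge m/M$ can then be reversed with the right dependence on $\gamma$. We also determine the worst-case condition number for submodular functions and for general weakly submodular functions. For monotone functions on $p$ elements we obtain the following bounds:
\begin{itemize}
\item A subadditive, $\gamma$-weakly submodular function is represented within a factor $O(\log^2p)$ by an objective with $M/m\le1+1/\gamma$.
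\item A submodular function is represented within a factor $1-\epsilon$ by an objective with $M/m=O(\epsilon^{-2}\log(p/\epsilon))$. Some submodular functions need $M/m=\Omega(\log p)$, whatever constant factor is allowed.
\item For fixed $\gamma<1$, a $\gamma$-weakly submodular function is represented within any constant factor by an objective with $M/m\le p^{2+o(1)}$. Some need $M/m\ge p^{2-o(1)}$, even if a polylogarithmic factor is allowed.
\end{itemize}

One implication is that, up to logarithms, weak submodularity is more general than RSC only because of complementarity between features. When no two sets of features are worth more together than apart, the two assumptions describe the same selection problems. Another is that every monotone submodular function is, nearly exactly, a sparse concave maximization problem with one real coefficient per element. These results are structural. Our objectives have exponential size in general, and we do not propose them as algorithms.

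\paragraph{Related Work}
The implication of~\cite{EKDN} has been strengthened in the forward direction. Fujii~\cite{Fujii} derives an exchange property from RSC, and Thiery and Ward~\cite{TW} bound an upper submodularity ratio in linear regression. The condition number also governs how much extra sparsity efficient algorithms need~\cite{AS,LMW}. We know of no earlier result that constructs a well-conditioned objective from a general submodular or weakly submodular function.

The classical links between submodularity and convexity are the Lov\'asz extension~\cite{Lovasz} and the concave relaxations studied in~\cite{CCPV}. These are piecewise linear. Bryant and Tupper~\cite{BT} give geometric representations of submodular functions through diversities. Known approximations by succinct classes lose polynomial factors. Square roots of modular functions achieve $O(\sqrt p\log p)$~\cite{GHIM}, and no class with polynomial-size descriptions beats $p^{1/3}$ by more than logarithms~\cite{BH}.

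We borrow several techniques. Decision trees driven by marginal gains were used to learn submodular functions in~\cite{GHRU,FKV}. The function \eqref{eq:H} below is a square-root variant of a relaxation in~\cite{CCPV}. We smooth it with a dilated entropy, a device developed for sequential games~\cite{Nesterov,HGPS}. Uniform prices for subadditive functions come from auction theory~\cite{Dobzinski}. Bounding Rademacher complexity through smoothness follows~\cite{KST}. Our hard submodular functions are built from a predimension in the style of Hrushovski~\cite{Hrushovski}, truncated as in~\cite{BH}. Our hard weakly submodular functions use the graphs of Alon, Moitra and Sudakov~\cite{AMS}.

\section{Preliminaries}\label{sec:prelim}
We write sets in sans serif and vectors in bold, and put $[p]=\{1,\dots,p\}$. Logarithms are natural unless a base is shown. The set functions $f$ and $g$ are always monotone and normalized, so that $f(\emptyset)=0$. We abbreviate $f(j)=f(\{j\})$ and $f(j\mid\sfT)=f(\sfT\cup\{j\})-f(\sfT)$. A function is \emph{subadditive} if $f(\sfA\cup\sfB)\le f(\sfA)+f(\sfB)$ for all $\sfA,\sfB$.

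\begin{defin}[Weak Submodularity~\cite{DK}]
For $0<\gamma\le1$, the function $f$ is $\gamma$-weakly submodular if for all $\sfS,\sfT\subseteq[p]$,
\[
\sum_{j\in\sfS}f(j\mid\sfT)\ \ge\ \gamma\,\big(f(\sfS\cup\sfT)-f(\sfT)\big).
\]
\end{defin}
The case $\gamma=1$ is submodularity, which implies subadditivity.

\begin{defin}[Strong Concavity, Coordinate Smoothness]\label{def:rsc}
A differentiable function $l:\bbR^p\to\bbR$ with $l(\bzero)=0$ is an $(m,M)$-objective, where $0<m\le M$, if for all $\bx,\by\in\bbR^p$, $j\in[p]$ and $t\in\bbR$,
\begin{align*}
l(\by)&\le l(\bx)+\langle\nabla l(\bx),\by-\bx\rangle-\tfrac m2\|\by-\bx\|_2^2,\\
l(\bx+t\mathbf e_j)&\ge l(\bx)+t\,\partial_jl(\bx)-\tfrac M2t^2 .
\end{align*}
\end{defin}

\begin{rem}
Here $M$ is the parameter called $\tilde M$ in~\cite{EKDN}, and Theorem~1 of that paper states that $f_l$ is $(m/M)$-weakly submodular. Our objectives satisfy Definition~\ref{def:rsc} on all of $\bbR^p$, so they satisfy its restricted versions at every sparsity level. Smoothness in all directions would be too much to ask; see Appendix~\ref{sec:example}.
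\end{rem}

\subsection{Representing a Set Function}
We say that $g$ is \emph{within a factor $D$} of $f$ if $f/D\le g\le f$ on every set.

\begin{defin}[Condition Number of a Set Function]
Let $\kappa_D(f)$ be the infimum of $M/m$ over all $(m,M)$-objectives $l$ such that $f_l$ is within a factor $D$ of $f$. Let $\gamma_D(f)$ be the supremum of all $\gamma$ such that some $\gamma$-weakly submodular function is within a factor $D$ of $f$.
\end{defin}

We set $\kappa_D(f)=\infty$ or $\gamma_D(f)=0$ if there is no such objective or function. Some factor $D>1$ is unavoidable. A strongly concave objective has unique maximizers, so it cannot give $f_l(1)=f_l(2)=f_l(\{1,2\})>0$.

\subsection{Greedy Decision Trees}\label{sec:trees}
Algorithm~\ref{alg:veto} is forward stepwise selection in which each proposed feature may be vetoed. Unless stated otherwise, every feature is eligible.

\begin{algorithm}[H]
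\caption{Forward Stepwise Selection with Vetoes}\label{alg:veto}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} set function $g$, and a rule saying which features are eligible given $\sfA$
\STATE $\sfA\gets\emptyset$
\WHILE{some eligible feature $j$ that has not been offered has $g(j\mid\sfA)>0$}
\STATE offer such a feature $j$ with the largest $g(j\mid\sfA)$, breaking ties by index
\STATE if the offer is accepted, $\sfA\gets\sfA\cup\{j\}$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The possible runs form a binary tree of depth at most $p$, which we call a \emph{greedy tree} of $g$. Write $\sfA_v$ for the set accepted before node $v$. An internal node $v$ offers a feature $i_v$ with gain $d_v=g(i_v\mid\sfA_v)>0$. Its children are $v^+$ (accept) and $v^-$ (reject). Its \emph{price} is
\[
s_v=\min\{\sqrt{d_u}:\ u=v\text{ or }u\text{ is an ancestor of }v\}.
\]
Prices never increase along a path. For a leaf $z$, define $\bw^z\in\bbR^p$ by $w^z_j=s_v$ if $j$ was rejected at a node $v$ on the path to $z$, and $w^z_j=0$ otherwise. The tree defines a concave, piecewise linear function
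\begin{equation}\label{eq:H}
H(\bbeta)=\min_z\ \big\{g(\sfA_z)+\langle\bbeta,\bw^z\rangle\big\}.
\end{equation}

\section{Representation Guarantees}\label{sec:upper}
This section states the converse to~\cite{EKDN} and its sharper form for submodular functions. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}[Weak Submodularity and Subadditivity Imply RSC]\label{thm:converse}
Let $f$ be subadditive, and suppose that some $\gamma$-weakly submodular function $g$ is within a factor $D$ of $f$. Then there is an $(m,M)$-objective $l$ such that
\[
\frac Mm\le1+\frac1\gamma\qquad\text{and}\qquad \frac{f(\sfS)}{96\,D\log^2(6p)}\le f_l(\sfS)\le f(\sfS)\quad\text{for all }\sfS\subseteq[p].
\]
\end{theorem}

The basic case is $g=f$ and $D=1$. The general case combines with Theorem~1 of~\cite{EKDN} to give an equivalence.

\begin{cor}\label{cor:equiv}
For every subadditive $f$ and every $D\ge1$, with $D'=96D\log^2(6p)$,
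\[
\frac1{\gamma_{D'}(f)}\ \le\ \kappa_{D'}(f)\ \le\ 1+\frac1{\gamma_D(f)} .
\]
\end{cor}

For submodular functions the factor can be brought arbitrarily close to $1$.

\begin{theorem}[Submodularity Implies RSC]\label{thm:submod}
Let $f$ be submodular and $0<\epsilon<1$. There is an $(m,M)$-objective $l$ such that
\[
\frac Mm\le1+\frac8{\epsilon^2}\log\frac{4p}\epsilon\qquad\text{and}\qquad(1-\epsilon)f(\sfS)\le f_l(\sfS)\le f(\sfS)\quad\text{for all }\sfS\subseteq[p].
\]
There is also an objective with $M/m\le2$ for which $f_l$ is within a factor $48\log(6p)$ of $f$.
\end{theorem}

\begin{rem}
Neither theorem depends on the range of $f$. Marginal gains may differ by arbitrarily large factors, and one objective serves all sparsity levels.
\end{rem}

Both theorems rest on the following lemma.

\begin{lem}[Smoothing a Greedy Tree]\label{lem:smooth}
Let $g\le f$, and take a greedy tree of $g$ with $d_v\le(p+1)f(i_v)$ at every internal node. Let $0<\delta\le1/4$ and $\eta=\delta^{-1}\log(p/\delta)$. Then there is a concave $C^\infty$ function $h:\bbR^p\to\bbR$ with $h(\bzero)=0$ such that
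\begin{enumerate}
\item[(a)] $\partial_j^2h\ge-\eta$ everywhere, for every $j$;
\item[(b)] $h(\bbeta)\le f(\supp(\bbeta))$ for every $\bbeta$;
\item[(c)] $h(\bbeta)\ge(1-3\delta)H(\bbeta)$ for every $\bbeta\ge\bzero$.
\end{enumerate}
\end{lem}

\begin{rem}
The minimum at node $v$ is softened at temperature $d_v/\eta$. Because prices decrease along each path, the curvatures contributed by successive nodes telescope. This is why (a) depends neither on the depth of the tree nor on the number of scales among the gains.
\end{rem}

Theorem~\ref{thm:submod} also shows that the step from linear regression~\cite{DK} to general objectives~\cite{EKDN} enlarges the class of set functions by a polynomial factor.

\begin{cor}\label{cor:regression}
There is a constant $c>0$ such that, for infinitely many $p$, some objective with $M/m\le2$ has the following property. No least squares problem on $p$ features has a subset selection function within a factor $c\,p^{1/3}/\log^2p$ of $f_l$.
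\end{cor}

\section{Worst-Case Condition Numbers}\label{sec:lower}
We now show that the logarithm in Theorem~\ref{thm:submod} and the subadditivity in Theorem~\ref{thm:converse} are both needed. For an $(m,M)$-objective, let $\bbeta^{(\sfT)}$ be the maximizer in \eqref{eq:fl} for the set $\sfT$, and call $\br^{(\sfT)}=\nabla l(\bbeta^{(\sfT)})$ its \emph{residual}. The residual vanishes on $\sfT$. Part (c) below is the consequence of smoothness that weak submodularity does not record.

\begin{lem}[Residuals]\label{lem:resid}
Every $(m,M)$-objective satisfies the following, for all $\sfS,\sfT,\by$ and $j$.
\begin{enumerate}
\item[(a)] $l(\by)\le f_l(\sfT)+\langle\br^{(\sfT)},\by\rangle$ and $\|\bbeta^{(\sfT)}\|_2^2\le2f_l(\sfT)/m$.
\item[(b)] $\|\br^{(\sfT)}_\sfS\|_2^2\ge2m\,(f_l(\sfS)-f_l(\sfT))$ and $(r^{(\sfT)}_j)^2\le2Mf_l(j\mid\sfT)$.
\item[(c)] For $\tau>0$, distinct features $j_1,\dots,j_N$ and independent uniform signs $\xi_1,\dots,\xi_N$,
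\[
\bbE\max_{\sfT:\,f_l(\sfT)\le\tau}\ \sum_{i=1}^N\xi_i\,|r^{(\sfT)}_{j_i}|\ \le\ \sqrt{2\tau MN}.
\]
\end{enumerate}
\end{lem}

\subsection{Submodular Functions}
\begin{theorem}[Submodular Lower Bound]\label{thm:logLower}
There are absolute constants $c>0$ and $p_0$ such that, for all $p\ge p_0$ and $D\ge1$, some submodular function on $[p]$ has $\kappa_D(f)\ge c\,D^{-6}\log p$.
\end{theorem}

With Theorem~\ref{thm:submod}, the largest value of $\kappa_D$ over submodular functions is therefore $\Theta(\log p)$ for every fixed $D>1$.

\begin{rem}
For fixed $D$, the proof applies Definition~\ref{def:rsc} only to $O(\log^2p)$-sparse vectors. Restricting the domain to such vectors does not remove the logarithm. The theorem also shows that the factor $\log^2(6p)$ in Theorem~\ref{thm:converse} cannot be replaced by $o(\log^{1/6}p)$.
\end{rem}

\subsection{Weakly Submodular Functions}
\begin{theorem}[General Upper Bound]\label{thm:wsUpper}
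Let $f$ be $\gamma$-weakly submodular and $0<\epsilon<1$. Put $n=\lceil\sqrt{\log_2(p+1)}\,\rceil$ and $R=n(2/\gamma)^n$. Then
\[
\kappa_{1/(1-\epsilon)}(f)\le1+\frac{R\,p^2}{\gamma\epsilon^2},
\]
which is $p^{2+o(1)}$ for fixed $\gamma$ and $\epsilon$.
\end{theorem}

\begin{theorem}[General Lower Bound]\label{thm:wsLower}
Fix $0<\gamma<1$ and $C>0$. For infinitely many $p$, there is a $\gamma$-weakly submodular function on $[p]$ with $\kappa_D(f)\ge p^{2-o(1)}$ for $D=\log^Cp$.
\end{theorem}

\begin{rem}
The worst case is thus discontinuous at $\gamma=1$. It is logarithmic for submodular functions and essentially quadratic for every smaller fixed ratio.
\end{rem}

\section{Theorem Proofs}\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:smooth}}
\begin{proof}
Let $\pi=e^{-\eta}$. Put $h_z=0$ at each leaf. At an internal node $v$, put $y^+=h_{v^+}(\bbeta)$ and $y^-=s_v\beta_{i_v}+h_{v^-}(\bbeta)$, and define
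\[
h_v(\bbeta)=-\frac{d_v}\eta\log\Big(\pi e^{-\eta y^+/d_v}+(1-\pi)e^{-\eta y^-/d_v}\Big).
\]
Each $h_v$ is $C^\infty$ and vanishes at $\bzero$. We will show that $h=h_{\rm root}/(1+\delta)$ has the required properties.

The Gibbs variational formula gives
\[
h_v=\min_{0\le q\le1}\Big\{qy^++(1-q)y^-+\frac{d_v}\eta\KL(q\|\pi)\Big\},
\]
where $\KL$ is the divergence between Bernoulli distributions. By backward induction,
\begin{equation}\label{eq:var}
h_{\rm root}(\bbeta)=\min_{(q_v)}\ \bbE\Big[\langle\bbeta,\bw^z\rangle+\sum_{v}\frac{d_v}\eta\KL(q_v\|\pi)\Big].
\end{equation}
Here the offer at $v$ is accepted with probability $q_v$, the sum is over the internal nodes visited, and $z$ is the leaf reached. As a minimum of affine functions, $h_{\rm root}$ is concave.

\emph{Part (a).} Fix $j$ and write primes for $\partial_j$. We claim that at every internal node $v$, the function $y=h_v$ satisfies
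\begin{equation}\label{eq:curv}
0\le y'\le s_v,\qquad -y''\le\eta\big(1-(y')^2/s_v^2\big).
\end{equation}
First, both $y^+$ and $y^-$ satisfy \eqref{eq:curv}. If $j=i_v$, then $j$ is never offered below $v$, so they are affine in $\beta_j$ with slopes $0$ and $s_v$. If $j\ne i_v$, then the statement is trivial for a child that is a leaf. For any other child it follows by induction, since $s_{v^\pm}\le s_v$.

Now let $Y$ equal $y^+$ with the minimizing probability $q$, and $y^-$ otherwise. Differentiating the definition of $h_v$ gives $h_v'=\bbE Y'\in[0,s_v]$. Since $d_v\ge s_v^2$, it also gives
\[
-h_v''=\bbE[-Y'']+\frac\eta{d_v}\operatorname{Var}(Y')\le\eta-\frac\eta{s_v^2}\bbE(Y')^2+\frac\eta{s_v^2}\operatorname{Var}(Y')=\eta\Big(1-\frac{(h_v')^2}{s_v^2}\Big).
\]
This proves the claim, and (a) follows.

\emph{Part (b).} Let $\sfS=\supp(\bbeta)$. In \eqref{eq:var}, choose $q_v=1$ when $i_v\in\sfS$ and $q_v=\pi$ otherwise. Then $\langle\bbeta,\bw^z\rangle=0$. As $\KL(1\|\pi)=\eta$, what remains is the sum of $d_v$ over visited nodes with $i_v\in\sfS$. If no feature outside $\sfS$ is accepted, this sum is $g(\sfA_z)\le f(\sfS)$. The other case has probability at most $p\pi$, and the sum is always at most $p(p+1)f(\sfS)$. Since $\pi\le(\delta/p)^4$,
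\[
h_{\rm root}(\bbeta)\le(1+2p^3\pi)f(\sfS)\le(1+\delta)f(\sfS).
\]

\emph{Part (c).} For every real $\lambda$ we have $\KL(q\|\pi)\ge\lambda q-\log(1-\pi+\pi e^\lambda)\ge\lambda q-\pi e^\lambda$. Taking $\lambda=(1-\delta)\eta$ and using $\eta\ge1$ gives $\KL(q\|\pi)/\eta\ge(1-\delta)q-\delta/p$.

Let $\bbeta\ge\bzero$ and $\Theta=H(\bbeta)\ge0$. The divergences are nonnegative, so replacing $d_v$ by $\min\{d_v,\Theta\}$ can only lower the sum in \eqref{eq:var}. The accepted gains on a path add up to $g(\sfA_z)$. Hence, for any $(q_v)$,
\[
\bbE\sum_v\frac{d_v}\eta\KL(q_v\|\pi)\ge(1-\delta)\,\bbE\sum_vq_v\min\{d_v,\Theta\}-\delta\Theta\ge(1-\delta)\,\bbE\min\{g(\sfA_z),\Theta\}-\delta\Theta .
\]
By \eqref{eq:H} and $\bbeta\ge\bzero$, we also have $\langle\bbeta,\bw^z\rangle\ge\Theta-\min\{g(\sfA_z),\Theta\}$. Adding the two bounds gives $h_{\rm root}(\bbeta)\ge(1-2\delta)\Theta$. Finally, $(1-2\delta)/(1+\delta)\ge1-3\delta$.
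\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}
\begin{proof}
Use the greedy tree of $g$ in which $j$ is eligible when $pf(j)\ge f(\sfA)$. Subadditivity gives
\[
d_v\le f(\sfA_v\cup\{i_v\})\le f(\sfA_v)+f(i_v)\le(p+1)f(i_v).
\]
Apply Lemma~\ref{lem:smooth} with $\delta=1/6$, so that $\eta=6\log(6p)$, and set
\[
l(\bbeta)=h(\bbeta)-\frac{\gamma\eta}2\|\bbeta\|_2^2 .
\]
This is a $(\gamma\eta,\eta+\gamma\eta)$-objective with $f_l\le f$. It remains to bound $f_l(\sfS)$ from below when $f(\sfS)>0$.

We first find $\sfS'\subseteq\sfS$ and $\theta>0$ such that
\begin{equation}\label{eq:uniform}
f(\sfB)\ge\theta|\sfB|\ \text{ for all }\sfB\subseteq\sfS',\qquad\theta|\sfS'|\ge\frac{f(\sfS)}{1+\log p}.
\end{equation}
Start from $\sfS_1=\sfS$. While $\sfS_n$ is nonempty, choose a nonempty $\sfB_n\subseteq\sfS_n$ minimizing $\theta_n=f(\sfB_n)/|\sfB_n|$, and put $\sfS_{n+1}=\sfS_n\setminus\sfB_n$. By subadditivity,
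\[
f(\sfS)\le\sum_n\theta_n|\sfB_n|\le\max_n\big(\theta_n|\sfS_n|\big)\sum_n\frac{|\sfB_n|}{|\sfS_n|}\le(1+\log p)\max_n\theta_n|\sfS_n| .
\]
The maximizing pair $(\sfS_n,\theta_n)$ satisfies \eqref{eq:uniform}.

Put $\rho=\gamma\theta/(2D)$. Fix a leaf $z$ and write $c=g(\sfA_z)$. Let $v$ be the first node on the path to $z$ with $d_v\le\rho$, or $v=z$ if there is none. Then $g(\sfA_v)\le c$ and $f(\sfA_v)\le Dc$. Each feature of $\sfS'$ is of one of four kinds.
\begin{itemize}
\item It was accepted before $v$. By \eqref{eq:uniform}, at most $Dc/\theta$ features are of this kind.
\item It was not offered before $v$ and is ineligible at $v$. Then $\theta\le f(j)<Dc/p$, so at most $Dc/\theta$ features are of this kind.
\item It was not offered before $v$ and is eligible at $v$. Then $g(j\mid\sfA_v)\le\rho$. For the set $\sfB$ of these features, weak submodularity gives
\[
\frac{\theta|\sfB|}D\le g(\sfB)\le g(\sfA_v)+\frac{\rho|\sfB|}\gamma\le c+\frac{\theta|\sfB|}{2D},
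\]
so $|\sfB|\le2Dc/\theta$.
\item It was rejected before $v$. Then $w^z_j>\sqrt\rho$.
\end{itemize}
So at least $|\sfS'|-4Dc/\theta$ features of $\sfS'$ have $w^z_j>\sqrt\rho$. Define
\[
\bx=\frac\theta{4D\sqrt\rho}\,\mathbf 1_{\sfS'},\qquad\Theta=\frac{\theta|\sfS'|}{4D}.
\]
We have shown that $g(\sfA_z)+\langle\bx,\bw^z\rangle\ge\Theta$ at every leaf, so $h(\bx)\ge H(\bx)/2\ge\Theta/2$. Also $\|\bx\|_2^2=\Theta/(2\gamma)$. By concavity of $h$,
\[
f_l(\sfS)\ge l(\bx/\eta)\ge\frac\Theta{2\eta}-\frac\Theta{4\eta}\ge\frac{f(\sfS)}{16D\eta(1+\log p)}\ge\frac{f(\sfS)}{96D\log^2(6p)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:submod}}
\begin{proof}
Use the greedy tree of $g=f$ with all features eligible. By submodularity, $d_v\le f(i_v)$, and gains never increase along a path. Hence $s_v^2=d_v$. It follows that $(w^z_j)^2\ge f(j\mid\sfA_z)$ for every leaf $z$ and every rejected feature $j$. For all other features, $f(j\mid\sfA_z)=0$.

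Fix $\sfS$ and write $\sfS_{<j}=\sfS\cap[j-1]$. Let $x_j=\sqrt{f(j\mid\sfS_{<j})}$ for $j\in\sfS$, and $x_j=0$ otherwise, so that $\|\bx\|_2^2=f(\sfS)$. At every leaf,
\[
f(\sfS)-f(\sfA_z)\le\sum_{j\in\sfS}f(j\mid\sfA_z\cup\sfS_{<j})\le\sum_{j\in\sfS}\min\{x_j^2,(w^z_j)^2\}\le\langle\bx,\bw^z\rangle .
\]
Thus $H(\bx)\ge f(\sfS)$.

For the first claim, apply Lemma~\ref{lem:smooth} with $\delta=\epsilon/4$ and put $l=h-\delta\|\cdot\|_2^2$. Then $f(\sfS)\ge f_l(\sfS)\ge l(\bx)\ge(1-4\delta)f(\sfS)$, and $M/m=1+\eta/(2\delta)$ has the stated value. For the second claim, take $\delta=1/6$ and $l=h-\frac\eta2\|\cdot\|_2^2$. Then $M/m=2$ and $l(\bx/(2\eta))\ge f(\sfS)/(8\eta)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:regression}}
\begin{proof}
Balcan and Harvey~\cite{BH} prove the following for $8\le k=2^{o(p^{1/3})}$. There are sets $\sfA_1,\dots,\sfA_k\subseteq[p]$ of size $p^{1/3}$ such that, for every $\sfI\subseteq[k]$, some matroid gives $\sfA_i$ rank $8\log_2k$ for $i\in\sfI$ and rank $p^{1/3}$ for $i\notin\sfI$. Take $p$ a large power of $8$ and $k=p^3$. Represent each of these rank functions by the second part of Theorem~\ref{thm:submod}.

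A least squares subset selection function has the form $\mathbf b_\sfS^\top\mathbf C_\sfS^+\mathbf b_\sfS$, where $\mathbf C$ is positive semidefinite and $\mathbf b_\sfS$ lies in the range of $\mathbf C_\sfS$. Suppose the corollary failed for a small enough $c$. Then the $k$ numbers $\mathbf b_{\sfA_i}^\top\mathbf C_{\sfA_i}^+\mathbf b_{\sfA_i}-25\log_2p$ would take all $2^k$ strict sign patterns as $(\mathbf b,\mathbf C)$ varies. Adding a small multiple of the identity, we may assume that $\mathbf C$ is positive definite. After multiplication by $\det\mathbf C_{\sfA_i}$, these numbers are polynomials of degree $d\le p+1$ in $n=O(p^2)$ variables. By Warren's theorem~\cite{Warren}, they take at most $(4edk/n)^n=2^{O(p^2\log p)}$ strict sign patterns. This is a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:resid}}
\begin{proof}
Since $\langle\br^{(\sfT)},\bbeta^{(\sfT)}\rangle=0$, strong concavity reads
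\[
l(\by)\le f_l(\sfT)+\langle\br^{(\sfT)},\by\rangle-\tfrac m2\|\by-\bbeta^{(\sfT)}\|_2^2 .
\]
Dropping the last term, or taking $\by=\bzero$, gives (a). Part (b) is the argument of~\cite{EKDN}. For its first inequality, take $\by=\bbeta^{(\sfS)}$, keep only the coordinates in $\sfS\setminus\sfT$, and maximize over them. For its second, move from $\bbeta^{(\sfT)}$ by $r^{(\sfT)}_j/M$ along coordinate $j$.

For (c), let $\lambda>0$ and $\by=-\lambda\sum_i\xi_i\mathbf e_{j_i}$. Applying coordinate smoothness one coordinate at a time gives $\bbE\,l(\by)\ge-M\lambda^2N/2$. By (a), $\lambda\sum_i\xi_ir^{(\sfT)}_{j_i}\le\tau-l(\by)$ whenever $f_l(\sfT)\le\tau$. Maximizing over $\sfT$, taking expectations and optimizing $\lambda$ gives the bound without absolute values. The contraction lemma~\cite[Lemma 26.9]{SSBD} states that applying a $1$-Lipschitz function to each coordinate does not increase such an expected maximum. This gives (c).
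\end{proof}

\subsection{Proof of Theorem \ref{thm:logLower}}
\begin{proof}
We construct many sets of small value. Each one nearly spans some features and does not span others, so its residual must be small on the former and large on the latter. On groups of $N$ features all $2^N$ such patterns will occur, and Lemma~\ref{lem:resid}(c) will then force $M/m$ to be large.

Since $\kappa_D\ge1$ is nonincreasing in $D$, we may assume that $D$ is an integer with $D\le\log p$. Put
\[
L=\lfloor\tfrac18\log_2p\rfloor,\quad N=L^2,\quad k=16D,\quad K=k^2+1,\quad a=60K^2L,\quad b=2ka,\quad t=k^2a,
\]
and $q=tN16^L$. The features are the elements of $[t]\times[N]\times[q]$. For large $p$ there are at most $p$ of them. Padding with features that have no effect on $f$ does not lower $\kappa_D$.

\paragraph{Cells and lines.}
Let $\bbF$ be the field with $2^N$ elements, and identify its elements with the subsets of $[N]$. Choose distinct $\alpha_1,\dots,\alpha_t\in\bbF$. A \emph{cell} is an element of $[t]\times\bbF$. For $u,\sigma\in\bbF$, the cells $(n,u+\alpha_n\sigma)$ with $n\in[t]$ form a \emph{line} of slope $\sigma$. Two lines share at most one cell, and each cell lies on exactly one line of each slope.

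A cell $c=(n,z)$ \emph{owns} the $N$ features $j(c,i)=(n,i,\phi(c,i))$, $i\in[N]$, where $\phi$ takes values in $[q]$. A \emph{collision} is a pair of distinct cells together with a feature that both own. The cells of a single line have no collisions. If the values of $\phi$ are independent and uniform, the cells of two given lines have $L$ or more collisions with probability at most $(tN/q)^L=2^{-4N}$. There are fewer than $2^{4N}$ pairs of lines, so we can fix $\phi$ such that
\begin{equation}\label{eq:coll}
\text{the cells of any two lines have at most $L$ collisions.}
\end{equation}
For a line of slope $\sigma$ and a cell $c$ on it, call $j(c,i)$ a \emph{near} feature of the line if $i\in\sigma$, and a \emph{far} feature otherwise.

\paragraph{A local function.}
For $\sfI\subseteq[N]$ and a set $\Sigma$ of slopes, define
\[
\rho(\sfI,\Sigma)=\begin{cases}\min\{a,|\sfI|\},&\Sigma=\emptyset,\\
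\min\{a,\ a-1+|\sfI\cap\sigma|/a+|\sfI\setminus\sigma|\},&\Sigma=\{\sigma\},\\
a,&|\Sigma|\ge2.\end{cases}
\]
This function is monotone, and it equals $a$ when $|\sfI|\ge a$. To see that it is submodular, we check the second differences at a point with $|\sfI|<a$ and $|\Sigma|\le1$.
\begin{itemize}
\item Two indices: for fixed $\Sigma$, the function is a truncated modular function.
\item A slope and any other element, at $|\Sigma|=1$: after the slope is added, all gains are zero.
\item An index and a slope, at $\Sigma=\emptyset$: the index gains $1$ before the slope is added, and at most $1$ afterwards.
\item Two slopes, at $\Sigma=\emptyset$: $\rho(\sfI,\{\sigma\})+\rho(\sfI,\{\sigma'\})\ge2a-2(a-|\sfI|)/a\ge a+|\sfI|$.
\end{itemize}

\paragraph{The set function.}
Let $\sfX=\sfA\cup\Lambda$, where $\sfA$ is a set of features and $\Lambda$ is a set of lines. For a cell $c$, let $\sfA_c=\{i:j(c,i)\in\sfA\}$, let $\Lambda_c$ be the set of slopes of the lines of $\Lambda$ through $c$, and put $\rho_c=\rho(\sfA_c,\Lambda_c)$. The function
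\[
\Delta(\sfX)=|\sfA|+b|\Lambda|+\sum_c\Big(\rho_c-|\sfA_c|-(a-1)|\Lambda_c|\Big)
\]
is a sum of submodular and modular functions, so it is submodular. Call $c$ \emph{active} if $\Lambda_c\ne\emptyset$ or $|\sfA_c|>a$. Only active cells contribute to the sum.

For $e\in\{1,2\}$, call $\sfX$ \emph{$e$-small} if $|\Lambda|\le ek$ and there is a set $\Lambda^*\supseteq\Lambda$ of at most $eK$ lines whose cells own all but at most $eKa$ features of $\sfA$. Call the remaining features \emph{exceptional}. The union and the intersection of two $1$-small sets are $2$-small.

Suppose that $\sfX$ is $2$-small. By \eqref{eq:coll}, an active cell that lies on no line of $\Lambda^*$ owns more than $a-2KL\ge a/2$ exceptional features. If there were $8K$ such cells, they would together own more than $4Ka-\binom{8K}2L\ge2Ka$ exceptional features, which is impossible. So the active cells lie on at most $10K$ lines. Since $\binom{10K+1}2L\le a$,
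\begin{equation}\label{eq:coll2}
\text{the active cells and the cells of any one further line have at most $a$ collisions.}
\end{equation}

Let $\chi\le a$ be the number of collisions among active cells. Let $\sfH$ be the set of active cells with $\Lambda_c=\emptyset$, and let $\sfA^\circ$ be the set of features of $\sfA$ that no active cell owns. Then $\sum_{c\text{ active}}|\sfA_c|\le|\sfA\setminus\sfA^\circ|+\chi$. Also $\sum_{c:\Lambda_c\ne\emptyset}(|\Lambda_c|-1)\le\binom{|\Lambda|}2\le k|\Lambda|$. Therefore
\begin{equation}\label{eq:Delta}
\Delta(\sfX)\ge ka|\Lambda|+a|\sfH|+|\sfA^\circ|+\sum_{c:\Lambda_c\ne\emptyset}(\rho_c-a+1)-\chi,
\end{equation}
and every term in the last sum is nonnegative.

This has two consequences for $2$-small sets. First, $\Delta(\sfX)\ge0$, because $\chi=0$ when $\Lambda$ and $\sfH$ are both empty. Second, if $\Delta(\sfX)<t$, then $\sfX$ is $1$-small. Indeed, \eqref{eq:Delta} then gives $k|\Lambda|+|\sfH|\le k^2$ and $|\sfA^\circ|\le Ka$, and we may take $\Lambda^*$ to be $\Lambda$ together with one line through each cell of $\sfH$.

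For a set $\sfS$ of features, define
\[
f(\sfS)=\min\big(\{t\}\cup\{\Delta(\sfX):\ \sfX\supseteq\sfS,\ \sfX\text{ is $1$-small}\}\big).
\]
Then $f$ is monotone and normalized, and $f(j)\le1$. By the second consequence, $f(\sfS)\le\Delta(\sfX)$ for every $2$-small $\sfX\supseteq\sfS$.

The function $f$ is submodular. If $f(\sfS)=t$ or $f(\sfS')=t$, the required inequality follows from monotonicity and $f\le t$. Otherwise, for minimizers $\sfX$ and $\sfX'$,
\[
f(\sfS)+f(\sfS')\ge\Delta(\sfX\cup\sfX')+\Delta(\sfX\cap\sfX')\ge f(\sfS\cup\sfS')+f(\sfS\cap\sfS').
\]

\paragraph{Near and far sets.}
Fix a line $\lambda$, and let $\sfU$ be a set of its near features. Then $\sfU\cup\{\lambda\}$ is $1$-small, and by \eqref{eq:coll} its only active cells are those of $\lambda$. Evaluating $\Delta$ gives
\begin{equation}\label{eq:near}
f(\sfU)\le b+|\sfU|/a .
\end{equation}

Now let $\sfS$ consist of one far feature from each cell of $\lambda$, and let $\sfX\supseteq\sfS$ be $1$-small. We count the $t$ cells of $\lambda$.
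\begin{itemize}
\item At most $|\sfH|$ of them lie in $\sfH$.
\item If a cell is inactive, its feature in $\sfS$ either lies in $\sfA^\circ$ or gives a collision with an active cell. By \eqref{eq:coll2}, at most $|\sfA^\circ|+a-\chi$ cells of $\lambda$ are inactive.
\item The remaining cells have $\Lambda_c\ne\emptyset$. If $\lambda\notin\Lambda$, there are at most $|\Lambda|$ of them. If $\lambda\in\Lambda$, each has $\rho_c=a$ and contributes $1$ to the sum in \eqref{eq:Delta}.
\end{itemize}
Comparing with \eqref{eq:Delta} gives $t\le\Delta(\sfX)+a$. Hence
\begin{equation}\label{eq:far}
f(\sfS)\ge t-a\ge t/2=4Db .
\end{equation}

\paragraph{The condition number.}
Let $l$ be an $(m,M)$-objective with $f/D\le f_l\le f$. For each line $\lambda$, start from the empty set and keep adding near features whose $f_l$-gain exceeds $2/a$. By \eqref{eq:near}, this stops after fewer than $ab$ steps, at a set $\sfU_\lambda$ with $f(\sfU_\lambda)\le2b$. Let $\br^\lambda$ be its residual. By Lemma~\ref{lem:resid}(b),
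\[
(r^\lambda_j)^2\le4M/a\ \text{ for near features }j,\qquad(r^\lambda_j)^2\le2M(2b+1)\le6Mb\ \text{ for all }j.
\]

Call $\lambda$ \emph{good} if its slope satisfies $|\sigma|\le N/2$. At least half of all lines are good. For a good line and a cell $c$ on it, let $\omega(c,\lambda)=\min_{i\notin\sigma}|r^\lambda_{j(c,i)}|$. Put $\omega(c,\lambda)=0$ for the other lines. Apply Lemma~\ref{lem:resid}(b) and \eqref{eq:far} to the set of minimizing features. For every good line this gives
\begin{equation}\label{eq:omegaLower}
\frac1t\sum_{c\in\lambda}\omega(c,\lambda)^2\ge\frac{2m(4b-2b)}t=\frac m{2D}.
\end{equation}

Next fix a cell $c$ and let $\lambda$ be a uniformly random line through it, with slope $\sigma$. Put $\xi_i=-1$ for $i\in\sigma$ and $\xi_i=1$ otherwise. These signs are independent and uniform. Let
\[
Z=\max_{\lambda'}\sum_{i=1}^N\xi_i\,|r^{\lambda'}_{j(c,i)}| .
\]
Lemma~\ref{lem:resid}(c) gives $0\le\bbE Z\le\sqrt{4bMN}$. Changing one sign changes $Z$ by at most $2\sqrt{6Mb}$, so the Efron--Stein inequality gives $\operatorname{Var}Z\le6bMN$. Thus $\bbE Z^2\le10bMN$. When $\lambda$ is good, the choice $\lambda'=\lambda$ shows that $Z\ge\frac N2\big(\omega(c,\lambda)-2\sqrt{M/a}\big)$. Therefore
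\begin{equation}\label{eq:omegaUpper}
\bbE\,\omega(c,\lambda)^2\le\frac{8\,\bbE Z^2}{N^2}+\frac{8M}a\le M\Big(\frac{80b}N+\frac8a\Big)=O\Big(\frac{MD^5}L\Big).
\end{equation}
Averaging \eqref{eq:omegaLower} and \eqref{eq:omegaUpper} over all incident pairs $(c,\lambda)$ gives $m/(4D)=O(MD^5/L)$, as claimed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wsUpper}}
\begin{proof}
We first show that for all $\sfT$ and $j$,
\begin{equation}\label{eq:one}
f(\sfT\cup\{j\})\le R\,\big(f(\sfT)+f(j)\big).
\end{equation}
Let $\Phi_i$ be the maximum of $f(\sfB\cup\{j\})$ over $\sfB\subseteq\sfT$ with $|\sfB|<2^{ni}$. Then $\Phi_0=f(j)$ and $\Phi_n=f(\sfT\cup\{j\})$. Start from the empty set and keep adding elements of $\sfT$ whose gain exceeds $2^{-ni}f(\sfT)$. This stops at a set $\sfU$ with $|\sfU|<2^{ni}$. For $\sfB\subseteq\sfT$ with $|\sfB|<2^{n(i+1)}$, weak submodularity at $\sfU$ gives
\[
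f(\sfB\cup\{j\})\le f(\sfU)+\gamma^{-1}\big(f(j\mid\sfU)+2^nf(\sfT)\big).
\]
So $\Phi_{i+1}\le\gamma^{-1}(\Phi_i+2^nf(\sfT))$, and iterating proves \eqref{eq:one}.

Let $w^\sfT_j=\sqrt{f(\sfT)+f(j)}$ for $j\notin\sfT$, and $w^\sfT_j=0$ for $j\in\sfT$. Then $\|\bw^\sfT-\bw^\emptyset\|_2^2\le pf(\sfT)$. With $\delta=\epsilon/2$, define
\[
h(\bbeta)=\min\Big\{\bbE f(\sfT)+\langle\bbeta,\bbE\bw^\sfT\rangle+\frac\delta p\|\bbE\bw^\sfT-\bw^\emptyset\|_2^2\Big\},
\]
where the minimum is over all distributions of the random set $\sfT$. Up to signs, $h$ is the conjugate of a $(2\delta/p)$-strongly convex function of $\bbE\bw^\sfT$. So $h$ is concave, with a $p/(2\delta)$-Lipschitz gradient. We have $h(\bzero)=0$, and taking $\sfT=\supp(\bbeta)$ gives $h(\bbeta)\le(1+\delta)f(\supp(\bbeta))$.

Fix $\sfS$ and put $\bx=\sqrt{Rf(\sfS)/\gamma}\;\mathbf 1_\sfS$. By weak submodularity and \eqref{eq:one}, every $\sfT$ satisfies
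\[
f(\sfS)-f(\sfT)\le\min\Big\{f(\sfS),\ \frac R\gamma\Big(\sum_{j\in\sfS}w^\sfT_j\Big)^2\Big\}\le\langle\bx,\bw^\sfT\rangle .
\]
Hence $h(\bx)\ge f(\sfS)$. The objective $l=\big(h-\frac{\delta\gamma}{pR}\|\cdot\|_2^2\big)/(1+\delta)$ therefore satisfies $(1-\epsilon)f\le f_l\le f$, with $M/m=1+Rp^2/(4\gamma\delta^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wsLower}}
\begin{proof}
One factor of $p$ will come from valuable sets that contain many small, indispensable blocks, which force large residuals. The other will come from Lemma~\ref{lem:resid}(c).

Alon, Moitra and Sudakov~\cite{AMS} construct, for infinitely many $N$, a graph on $[N]$ with $\binom N2-o(N^2)$ edges whose edge set is partitioned into induced matchings, each of size at least $\nu=N^{1-o(1)}$. Fix such a graph with $N$ large, and write $u\sim v$ for adjacency. Put
\[
\zeta=1-\gamma,\quad\tau=2\log N,\quad D=\tau^C,\quad K=\lceil2D\tau\rceil+1,\quad s=\lceil K/\zeta\rceil,\quad b=6KN .
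\]

The ground set consists of disjoint \emph{blocks} $\sfB_v$ and $\sfB'_v$ of size $s$, for $v\in[N]$, together with $\sfY=[Kb]\times[72K^2]$. Thus $p=N^{1+o(1)}$ and $D\ge\log^Cp$. For each $\sigma\subseteq[N]$, let the \emph{key} $\sfY_\sigma\subseteq\sfY$ be the graph of a uniformly random function from $[Kb]$ to $[72K^2]$. Two keys share $N$ or more elements with probability at most $\binom{Kb}N(72K^2)^{-N}\le(e/12)^N<4^{-N}$. So we can fix keys whose pairwise intersections all have size less than $N$. For $u\in[N]$, put
\[
\sfG_{\sigma,u}=\sfB'_u\cup\bigcup_{v\in\sigma,\ v\sim u}\sfB_v .
\]

\paragraph{The set function.}
For a set $\sfX$, write $y=|\sfX\cap\sfY|/b$ and $y_\sigma=|\sfX\cap\sfY_\sigma|/b\le K$. Let the index $\iota$ range over $0$ and all pairs $(\sigma,u)$. Define
\[
\mu_0(\sfX)=y,\quad\chi_0(\sfX)=1,\qquad\mu_{\sigma,u}(\sfX)=y-y_\sigma+\zeta|\sfX\cap\sfG_{\sigma,u}|,\quad\chi_{\sigma,u}(\sfX)=\frac\zeta{36KN}\big(1-e^{1-y_\sigma}\big)_+ .
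\]
Each $\mu_\iota$ is modular with weights in $[0,\zeta]$, and each $\chi_\iota$ is monotone. Let $Z(\sfX)=\sum_\iota\chi_\iota(\sfX)e^{-\mu_\iota(\sfX)}$. Call $\sfX$ \emph{light} if $y\le3K$, and set
\[
f(\sfX)=\begin{cases}\min\{K,-\log Z(\sfX)\},&\sfX\text{ light},\\K,&\text{otherwise.}\end{cases}
\]

A light set has $y_\sigma>1$ for fewer than $6K$ keys, because $6Kb-\binom{6K}2N>3Kb$. So $\sum_\iota\chi_\iota(\sfX)\le2$ for light $\sfX$. Since $\mu_\iota(\sfX)\ge y-K$, it follows that $f(\sfX)<K$ implies $y<2K+1$. In that case $\sfX\cup\{j\}$ is light for every $j$.

\paragraph{Weak submodularity.}
For light $\sfX$ and $j\notin\sfX$, put $q_\iota=\chi_\iota(\sfX)e^{-\mu_\iota(\sfX)}/Z(\sfX)$ and $\bar\mu_j=\sum_\iota q_\iota\mu_\iota(j)$. Suppose that $\sfX\cup\{j\}$ is light. If the factors $\chi_\iota$ stayed fixed, adding $j$ would multiply $Z$ by
\[
\sum_\iota q_\iota e^{-\mu_\iota(j)}\le1-(1-\zeta/2)\bar\mu_j .
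\]
The factors change only if $j\in\sfY$, and then only for fewer than $6K$ keys. For each such key, $(1-e^{1-y_\sigma})_+$ grows by at most $e^{1-y_\sigma}/b$. The resulting increase in $Z$ is at most
\[
6K\cdot\frac\zeta{36K}\cdot\frac{e^{1-y}}b\le\frac\zeta2\cdot\frac{q_0}b\,Z(\sfX)\le\frac\zeta2\,\bar\mu_jZ(\sfX).
\]
Hence $Z(\sfX\cup\{j\})\le(1-\gamma\bar\mu_j)Z(\sfX)$. This shows that $f$ is monotone, and that
\begin{equation}\label{eq:single}
f(j\mid\sfX)\ge\min\{K-f(\sfX),\ \gamma\bar\mu_j\}\qquad\text{whenever }f(\sfX)<K .
\end{equation}

Now let $f(\sfX)<K$ and $\sfX'\supseteq\sfX$. By Jensen's inequality,
\[
f(\sfX)+\sum_{j\in\sfX'\setminus\sfX}\bar\mu_j\ \ge\ -\log\sum_\iota\chi_\iota(\sfX)e^{-\mu_\iota(\sfX')} .
\]
If $\sfX'$ is light, the right side is at least $-\log Z(\sfX')$, because each $\chi_\iota$ is monotone. Otherwise it is at least $2K-\log2\ge K$. In both cases it is at least $f(\sfX')$. Together with \eqref{eq:single} and $f\le K$, this proves that $f$ is $\gamma$-weakly submodular.

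\paragraph{Low and high sets.}
Let $\sfT_{\sigma,u}$ consist of $\sfY_\sigma$ and all blocks that are not contained in $\sfG_{\sigma,u}$. The term $(\sigma,u)$ alone gives $Z(\sfT_{\sigma,u})\ge N^{-2}$, so $f(\sfT_{\sigma,u})\le\tau$.

Fix one of the matchings. Let $\sfW$ be its vertex set, and write $\bar v$ for the partner of $v\in\sfW$. Given $\sigma$, let $\sfS$ consist of $\sfY_\sigma$, the blocks $\sfB_v$ with $v\in\sfW\cap\sigma$, and the blocks $\sfB'_u$ with $u\notin\{\bar v:v\in\sfW\cap\sigma\}$. Every $\sfG_{\sigma,u}$ contains a block of $\sfS$, and the other keys contribute nothing to $Z(\sfS)$. So $Z(\sfS)\le2e^{-K}$ and $f(\sfS)\ge K-1\ge2D\tau$. Because the matching is induced,
\begin{equation}\label{eq:block}
\sfS\setminus\sfT_{\sigma,\bar v}=\sfB_v\qquad\text{for every }v\in\sfW\cap\sigma .
\end{equation}

\paragraph{The condition number.}
Let $l$ be an $(m,M)$-objective with $f/D\le f_l\le f$, and let $\br^{\sigma,u}$ be the residual of $\sfT_{\sigma,u}$. By Lemma~\ref{lem:resid}(a) and \eqref{eq:block}, every $v\in\sfW\cap\sigma$ satisfies
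\[
\tau\le\langle\br^{\sigma,\bar v},\bbeta^{(\sfS)}\rangle\le\|\br^{\sigma,\bar v}_{\sfB_v}\|_1\,\|\bbeta^{(\sfS)}_{\sfB_v}\|_2,
\]
and $\|\bbeta^{(\sfS)}\|_2^2\le2K/m$. Positive numbers $z_1,\dots,z_n$ satisfy $\sum_i1/z_i\ge n^{3/2}(\sum_iz_i^2)^{-1/2}$. Therefore
\[
\sum_{v\in\sfW\cap\sigma}\|\br^{\sigma,\bar v}_{\sfB_v}\|_1\ge\tau\,|\sfW\cap\sigma|^{3/2}\sqrt{\frac m{2K}} .
\]
For uniformly random $\sigma$ we have $\bbE|\sfW\cap\sigma|^{3/2}\ge(|\sfW|/2)^{3/2}\ge\sqrt\nu\,|\sfW|/2$. The graph has at least $N^2/4$ edges, so summing over the matchings gives
\begin{equation}\label{eq:sumLower}
\bbE\sum_{u\in[N]}\ \sum_{v\in\sigma}\|\br^{\sigma,u}_{\sfB_v}\|_1\ \ge\ \frac{\tau N^2}4\sqrt{\frac{\nu m}{2K}} .
\end{equation}

On the other hand, $\br^{\sigma,u}$ vanishes on $\sfB_v$ for $v\notin\sigma$. So the inner sum in \eqref{eq:sumLower} equals $\sum_{v\in[N]}\xi_v\|\br^{\sigma,u}_{\sfB_v}\|_1$, where $\xi_v=1$ for $v\in\sigma$ and $\xi_v=-1$ otherwise. Apply Lemma~\ref{lem:resid}(c) once for each $u$ and each of the $s$ positions within a block. This bounds the left side of \eqref{eq:sumLower} by $Ns\sqrt{2\tau MN}$, and we conclude that
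\[
\frac Mm\ge\frac{\tau N\nu}{64Ks^2}=p^{2-o(1)}.\qedhere
\]
\end{proof}

\section{Conclusions}
We have shown that the implication of~\cite{EKDN} is an equivalence on subadditive functions, up to a polylogarithmic factor in the function values. For a constant factor, the worst-case condition number is $\Theta(\log p)$ for submodular functions and has exponent $2$ for weakly submodular ones. Two quantitative gaps remain. The best power of $\log p$ in Theorem~\ref{thm:converse} lies between $1/6$ and $2$, and we do not know whether the dependence on $\epsilon$ in Theorem~\ref{thm:submod} is optimal. It would also be useful to describe combinatorially the well-conditioned functions that are not subadditive.

\appendix
\section{Motivating Examples (Linear Regression)}\label{sec:example}
Let $p\ge2$ identical unit columns all equal the response. Then $l(\bbeta)=2\sum_j\beta_j-(\sum_j\beta_j)^2$, and $f_l(\sfS)=\min\{|\sfS|,1\}$. This function is submodular, but $l$ is not strongly concave even on $2$-sparse vectors. Subtracting $\epsilon\|\bbeta\|_2^2$ gives an objective with $M/m=1+1/\epsilon$. Its subset selection function is $|\sfS|/(|\sfS|+\epsilon)$, which is within a factor $1+\epsilon$ of the original.

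The same function shows why smoothness must be measured along coordinates. If an $m$-strongly concave objective is $M'$-smooth in all directions, then
\[
f_l([p])\ge\frac{\|\nabla l(\bzero)\|_2^2}{2M'}\ge\frac m{M'}\sum_jf_l(j).
\]
So representing $\min\{|\sfS|,1\}$ within a factor $D$ requires $M'/m\ge p/D$.

Finally, subadditivity is not necessary for a good representation. Split $[p]$ into halves $\sfA$ and $\sfB$, and take
\[
l(\bbeta)=2\sum_j\beta_j-\Big(\sum_{j\in\sfA}\beta_j-\sum_{j\in\sfB}\beta_j\Big)^2-\|\bbeta\|_2^2 .
\]
Here $M/m=2$, and $f_l(\sfA)=f_l(\sfB)<1$, while $f_l(\sfA\cup\sfB)=p$.

\end{document}
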